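# The Worst-Case Cost of Beating Beam Steering in Wireless Charging with Large Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for codebook-based wireless charging are usually stated against the best schedule that uses the same codebook. This paper determines how much the codebook itself loses. We consider an $n$-antenna uniform linear array of fixed orientation, concave utilities, continuous time sharing, and worst-case far-field line-of-sight deployments. A codebook of $2n-1$ steering beams always retains more than half of the utility attainable with arbitrary beams. We prove that no codebook with $\exp(n^{o(1)})$ code words guarantees more than $1/2+o(1)$. More precisely, for every sufficiently small $\varepsilon>0$ and all large $n$, the smallest codebook that guarantees $1/2+\varepsilon$ has

$$\exp\left(n^{\Theta(1/\ln^3(1/\varepsilon))}\right)$$

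code words. The lower bound uses no complexity assumption. Its instances have one charging location and at most $4n$ sensors.

## I. Introduction

Wireless power transfer lets IoT sensors run without battery replacement, and beamforming makes the transfer efficient. A charger usually selects its beams from a finite codebook that is fixed before the sensors are deployed. Fu et al. [1] build a charging framework on this design for a uniform linear array (ULA). They bound the losses from discretizing the area, scheduling greedily and learning the channel. Their experiments use code words spread uniformly over angles.

All of these bounds take the codebook as given. A general beam can serve many sensors at once, so the codebook causes a further loss that no scheduler or learner can recover. *We ask how far a better codebook can reduce this loss.*

The closest earlier work answers different questions. **1)** Limited-feedback theory [2], [3] quantizes unstructured channels, or channels with known covariance [4]. Covering all beams in this way takes $\exp(\Theta(n))$ code words. **2)** For a fixed, well-behaved angular power spectrum, discrete Fourier transform (DFT) beams become optimal as the array grows [5], [6]. This is not uniform over deployments. **3)** The gain of a steering beam is a Fejér mean, and Fejér means have been compared with Toeplitz norms [7]. That comparison concerns one family of beams. We know of no earlier worst-case lower bound for arbitrary codebooks in our setting.

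There are two challenges.

1. **[How to hide a beam]** A ULA covariance matrix is positive semidefinite and Toeplitz. Within this small class, we must make one beam almost twice as good as every member of an arbitrary large codebook.
2. **[How to find a beam]** To match that construction, we must beat one half on every deployment with far fewer than $\exp(\Theta(n))$ code words.

Our contributions, all in the model of Section II, are as follows.

- We simulate any beam by time sharing among $2n-1$ steering beams, losing less than a factor of two at every sensor (Theorem 2). This step is elementary and may be folklore.
- For small $\varepsilon$ and large $n$, we prove that guaranteeing $1/2+\varepsilon$ requires $\exp(n^{\Omega(1/\ln^3(1/\varepsilon))})$ code words (Section IV).
- We give a codebook that matches this bound up to the constant in the exponent of $n$ (Section V).

The lower-bound construction adapts Riesz products [8] and Hardy martingales [9]. The upper bound uses two classical Hardy-space devices, Brownian motion [10] and outer functions [11].

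## II. Preliminaries, Models and Problem Formulation

### A. Preliminaries

**[Beams as polynomials]:** We identify a weight vector with the polynomial $w(z)=\sum_{k<n}w[k]z^k$. The space of these polynomials is $\mathcal P_n$. Integrals with no stated measure are averages over the unit circle, and $\|w\|^2=\int|w|^2$. The *frequencies* of a function are the indices of its nonzero Fourier coefficients. A *beam* is a unit vector.

For a finite positive measure $\mu$ on the circle, put

$$P_\mu(w)=\int|w|^2\,d\mu,\qquad \lambda(\mu)=\max_{w\in\mathcal P_n,\ \|w\|=1}P_\mu(w).$$

**[Steering beams]:** Let $s_{K,\alpha}(z)=K^{-1/2}\sum_{k<K}(e^{-i\alpha}z)^k$. The $K$ *DFT beams*, with $\alpha=2\pi m/K$, form an orthonormal basis of $\mathcal P_K$. The coordinates of $x$ in this basis are $x(e^{i\alpha})/\sqrt K$. For each $z$ on the circle, $|s_{K,\alpha}(z)|^2$ has average $1$ over $\alpha$. If $z$ is at angular distance $d$ from $e^{i\alpha}$, then

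$$|s_{K,\alpha}(z)|^2\le \frac{\pi^2}{Kd^2},\qquad\text{and}\qquad |s_{K,\alpha}(z)|^2\ge\frac{4K}{\pi^2}\ \text{ if } d\le\frac\pi K.\tag{1}$$

**[Standard facts]:** Primes on functions denote derivatives in the angle.

- *Bernstein* [8]. If $f$ has frequencies in $[-d,d]$, then $\|f'\|_\infty\le d\|f\|_\infty$.
- *Jackson* [8]. If $f\in C^1$ and $X\in L^1$ has no frequency in $(-d,d)$, then $|\int\bar fX|=O(\|f'\|_\infty\|X\|_1/d)$.
- *Carathéodory* [6]. Let $f$ be real and continuous, with $\int f|w|^2\ge0$ for all $w\in\mathcal P_n$. Then this form equals $P_\mu$ on $\mathcal P_n$ for a positive measure $\mu$ with at most $2n$ atoms.
- *McDiarmid* [12]. Suppose a real function of independent variables changes by at most $c_m$ when variable $m$ changes. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_m^2)$.

### B. System Model

**[Charger and channel]:** The charger carries an $n$-antenna ULA of fixed orientation and stops at locations in a finite set $L$. With beam $w$ at location $l$, sensor $i$ receives expected power $p_i(l,w)=P_{\mu_{i,l}}(w)$, where $\mu_{i,l}$ is its angular power spectrum.

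In a far-field *line-of-sight* instance, $\mu_{i,l}$ is a single atom. Its mass is proportional to the inverse squared distance. Its position is $e^{i\kappa\cos\phi}$, where $\phi$ is the direction of the sensor and $\kappa=2\pi\cdot\text{spacing}/\text{wavelength}$. We call $\{e^{i\alpha}:|\alpha|\le\kappa\}$ the *visible arc*.

**[Utility]:** Fix a continuous, concave, non-decreasing and non-constant function $U$ on $[0,\infty)$. We use the continuous-time formulation that serves as the upper bound in [1]. A schedule uses finitely many pairs $(l_j,w_j)$ for durations $t_j$ with $\sum t_j\le T_c$. Its value is

$$\sum_i\Big[U\Big(C_i+\sum_jt_jp_i(l_j,w_j)\Big)-U(C_i)\Big],$$

where $C_i\ge0$ is the energy that sensor $i$ retains without charging.

### C. Problem Formulation

A *codebook* $\mathcal M$ is a finite set of beams. Let $\mathrm{OPT}(\mathcal M)$ be the best value with beams from $\mathcal M$, and let $\mathrm{OPT}$ be the best value with arbitrary beams.

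**Definition 1 [Efficiency].** $\rho(\mathcal M)$ is the infimum of $\mathrm{OPT}(\mathcal M)/\mathrm{OPT}$ over line-of-sight instances with $\mathrm{OPT}>0$.

**Theorem 1.** *For each $\kappa>0$ there are $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, put $\ell=\ln(1/\varepsilon)$, and assume $\ln n\ge C\ell^4$.*

*(i) Every codebook with $\ln|\mathcal M|\le n^{c/\ell^3}$ has $\rho(\mathcal M)<1/2+\varepsilon$. This is witnessed by an instance with one location and at most $4n$ sensors.*

*(ii) Some codebook with $\ln|\mathcal M|\le n^{C/\ell^3}$ satisfies $\mathrm{OPT}(\mathcal M)\ge(1/2+\varepsilon)\mathrm{OPT}$ on every instance, with arbitrary angular power spectra.*

The following lemma reduces both parts to statements about $P_\mu$.

**Lemma 1.** *(a) If $\max_{x\in\mathcal M}P_\mu(x)\ge\rho\lambda(\mu)$ for every $\mu$, then $\mathrm{OPT}(\mathcal M)\ge\rho\,\mathrm{OPT}$ on every instance.*

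*(b) If $\mu\ne0$ consists of finitely many atoms in the visible arc, then $\rho(\mathcal M)\le\max_{x\in\mathcal M}P_\mu(x)/\lambda(\mu)$.*

*Proof.* (a) Fix $(l,w)$. For any nonnegative weights $a_i$, the hypothesis for $\sum a_i\mu_{i,l}$ gives an $x\in\mathcal M$ with $\sum a_i(p_i(l,x)-\rho p_i(l,w))\ge0$. By the minimax theorem, some distribution on $\mathcal M$ gives every sensor $i$ power at least $\rho p_i(l,w)$. Time share in this way for every pair in a schedule. By concavity, each sensor keeps a $\rho$ fraction of its gain.

(b) Use one location and one sensor per atom. Choose distances so that the path gains are $\tau$ times the masses. Set all $C_i$ to a point $q$ where $U'(q)$ exists and is positive. Concavity gives $\mathrm{OPT}(\mathcal M)\le U'(q)T_c\tau\max_xP_\mu(x)$. Using one optimal beam throughout gives $(1-o(1))U'(q)T_c\tau\lambda(\mu)$ as $\tau\to0$. ∎

## III. Beam Discretization

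Let $\sigma_tw$ be $w$ with the signs of its first $t$ coefficients reversed. On the unit circle,

$$2\int_0^{2\pi}|s_{n,\alpha}(z)|^2\,|w(e^{i\alpha})|^2\,\frac{d\alpha}{2\pi}=|w(z)|^2+\frac1n\sum_{t=0}^{n-1}|\sigma_tw(z)|^2.\tag{2}$$

Indeed, the term $w[j]\overline{w[k]}z^{j-k}$ has weight $2(1-|j-k|/n)$ on the left. Exactly $|j-k|$ values of $t$ reverse its sign, so its weight on the right is $1+(1-2|j-k|/n)$.

**Theorem 2.** *For every $n$, the codebook of the $2n-1$ beams $s_{n,\alpha_m}$ with $\alpha_m=2\pi m/(2n-1)$ satisfies $\mathrm{OPT}(\mathcal M)\ge(\frac12+\frac1{2n})\mathrm{OPT}$ on every instance.*

*Proof.* The integrand in (2) has degree at most $2n-2$ in $\alpha$, so the integral equals the average over the $\alpha_m$. Likewise, for a beam $w$, the numbers $|w(e^{i\alpha_m})|^2/(2n-1)$ sum to one. Use them as time shares. Since $\sigma_0w=w$, identity (2) shows that the resulting pattern is at least $(\frac12+\frac1{2n})|w(z)|^2$ at every $z$. Apply Lemma 1(a). ∎

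## IV. Lower Bound for Arbitrary Codebooks

Steering loses a factor close to two when equally distant sensors lie at the $(n-1)$-th roots of unity. There the beam $(1+z^{n-1})/\sqrt2$ has value $2$, and steering has value at most $1+2/n$. One extra code word repairs this example. Our construction also couples the two ends of the array, but spreads the coupling randomly over many scales.

### A. The Random Construction

Let $\theta$ exceed a large absolute constant, and let $R\ge e^{2\theta}$ be an integer. Put

$$\eta=\frac1{8\theta},\qquad J=\lceil2^{14}\theta^3\rceil,\qquad K_j=R^{3j}.$$

For $1\le j\le J$ and $0\le m<K_j$, let $\varphi_{j,m}=|s_{K_j,2\pi m/K_j}|^2/K_j$. These nonnegative functions satisfy

$$\sum_m\varphi_{j,m}=1,\qquad\int\varphi_{j,m}=\frac1{K_j},\qquad\sum_m\varphi_{j,m}^2\ge\frac18,$$

where the last bound follows from (1). Draw independent uniform phases $\omega_{j,m}$ on the unit circle. Starting from $h_0=1/2$, define on the circle

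$$g_j=z^{2K_j}\sum_m\omega_{j,m}\varphi_{j,m},\qquad y_j=\operatorname{Re}h_j,\qquad h_j=h_{j-1}+\eta\,y_{j-1}(1-y_{j-1})\,g_j.$$

We have $|g_j|\le1$, and $g_j$ has frequencies in $(K_j,3K_j)$. Induction gives $0<y_j<1$ and $y_j\ge y_{j-1}/2$. It also shows that $h_j-h_{j-1}$ has frequencies in $[K_j/2,4K_j]$. Thus $h_j$ is a polynomial in $z$ and $\int y_j=1/2$. Bernstein's inequality, applied to each increment, gives $|h_j'|\le2\eta K_j$.

Set $G_j=\exp(-\theta h_j)$ and $\Gamma_j=G_j-G_{j-1}$. The map $h\mapsto e^{-\theta h}$ is $\theta$-Lipschitz on the right half-plane, so

$$|G_j|=e^{-\theta y_j},\qquad|\Gamma_j|\le y_{j-1}/8,\qquad|G_j'|\le K_j/4.\tag{3}$$

Write $y=y_J$ and $G=G_J$.

### B. Property Analysis of the Construction

We first show that $y$ is close to $0$ or $1$ on most of the circle.

**Lemma 2.** *With probability at least $3/4$, we have $\int y(1-y)\le e^{-\theta}$.*

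*Proof.* Fix $z$ and condition on the levels before $j$. Write $a=y_{j-1}(z)$ and $\xi=\eta\operatorname{Re}g_j(z)$. Then $\xi$ is symmetric, $\mathbb E\xi^2\ge\eta^2/16$, and

$$y_j(1-y_j)=a(1-a)(1+t),\qquad t=(1-2a)\xi-a(1-a)\xi^2.$$

We have $\mathbb Et=-a(1-a)\mathbb E\xi^2$ and $\mathbb Et^2\ge(1-2a)^2\mathbb E\xi^2$. Since $\sqrt{1+t}\le1+t/2-t^2/16$ for $|t|\le1$,

$$\mathbb E\sqrt{1+t}\le1-\mathbb E\xi^2/16\le1-\eta^2/256.$$

After $J$ levels, $\mathbb E\sqrt{y(1-y)}\le e^{-\theta}/2$. Hence $\mathbb E\int y(1-y)\le e^{-\theta}/4$, and Markov's inequality applies. ∎

The next lemma bounds the correlation of any fixed pair of beams with $G$.

**Lemma 3.** *Fix polynomials $u,v$ of norm one. Except with probability $12Je^{-R/36}$,*

$$\Big|\int\bar Guv\Big|\le\frac18\int y\,(|u|^2+|v|^2)+O(e^{-\theta/2}).\tag{4}$$

*Proof.* **[Concentration]:** Fix $X\in L^2$, and let $f$ be $\Gamma_j$ or $y_j-y_{j-1}$. Condition on the earlier levels. The law of $g_j$ is invariant under multiplication by a phase, so $f(z)$ has mean zero for every $z$. For $\Gamma_j$ this uses the mean value property of the exponential.

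Changing $\omega_{j,m}$ changes $f$ by at most $\varphi_{j,m}$ pointwise. By Cauchy–Schwarz, $\sum_m(\int\varphi_{j,m}|X|)^2\le\|X\|^2/K_j$. McDiarmid's inequality for the real and imaginary parts gives

$$\Pr\Big(\Big|\int\bar fX\Big|>t\Big)\le4\exp(-K_jt^2/\|X\|^2).\tag{5}$$

**[Frequency blocks]:** For $0\le j\le J$, choose an integer $d_j\in[RK_j,9RK_j]$ such that $u$ and $v$ together have squared norm at most $2/R$ on the band $[d_j-4K_j,d_j+4K_j)$. This is possible because there are $R$ disjoint candidate bands. The choice does not depend on the phases.

Cut $u=u_0+\dots+u_{J+1}$ at these points. Thus $u_j$ has frequencies in $[d_{j-1},d_j)$, with $d_{-1}=0$ and $d_{J+1}=\infty$. Put $u_{<j}=\sum_{i<j}u_i$, and treat $v$ in the same way. For $1\le j\le J$ we have $\|u_{<j}\|_\infty\le\sqrt{d_{j-1}}\le3\sqrt{K_j}/R$. Hence

$$X_j=u_{<j}v_{<j+1}+u_jv_{<j}\qquad\text{and}\qquad X_j^u=u_{<j}\bar u+(u-u_{<j})\overline{u_{<j}}$$

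have $L^2$ norm at most $6\sqrt{K_j}/R$, as does the analogous $X_j^v$.

Apply (5) with $t=R^{-1/2}$ to $(\Gamma_j,X_j)$, $(y_j-y_{j-1},X_j^u)$ and $(y_j-y_{j-1},X_j^v)$. Except with the stated probability, all $3J$ integrals have modulus at most $R^{-1/2}$. Assume this holds, and define

$$S(u)=\sum_{j=1}^J\int y_{j-1}|u_j|^2.$$

**[The left side of (4)]:** The function $uv-u_jv_j-X_j=uv-u_{<j+1}v_{<j+1}$ has frequencies at least $d_j$ and $L^1$ norm at most $2$. By Jackson's inequality and (3), its integral against $\bar\Gamma_j$ is $O(1/R)$. Now use $G=e^{-\theta/2}+\sum_j\Gamma_j$ and $|\Gamma_j|\le y_{j-1}/8$ to get

$$\Big|\int\bar Guv\Big|\le\frac{S(u)+S(v)}{16}+e^{-\theta/2}+O(JR^{-1/2}).\tag{6}$$

**[The right side of (4)]:** We have $|u|^2=X_j^u+|\sum_{i\ge j}u_i|^2$. The function $y_j-y_{j-1}$ has modulus at most one and frequencies in $[-4K_j,4K_j]$. For $j\le i\le J$, it therefore couples $u_i$ to later blocks only through the band around $d_i$. That cross term is $O(1/R)$, so

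$$\int(y_j-y_{j-1})|u|^2=\sum_{i\ge j}\int(y_j-y_{j-1})|u_i|^2+O(JR^{-1/2}).$$

Sum over $j$, and recall that $y_0$ is constant:

$$\int y|u|^2=\sum_{i=0}^{J+1}\int y_{\min(i,J)}|u_i|^2+O(J^2R^{-1/2})\ge\frac{S(u)}2-O(J^2R^{-1/2}).$$

The same holds for $v$. Substitute into (6) and use $J^2R^{-1/2}=O(e^{-\theta/2})$. ∎

### C. Mapping to a Deployment

**Lemma 4.** *Let $n\ge R^{3J+1}$, and let $\mathcal W\subset\mathcal P_n$ have at most $e^{\sqrt R}$ elements. There is a positive measure $\nu$ with at most $2n$ atoms such that*

$$P_\nu(w)\le(1+e^{-\theta/4})\|w\|^2\quad(w\in\mathcal W),\qquad\lambda(\nu)\ge2-e^{-\theta/4}.$$

*Proof.* We may assume that $\mathcal W$ consists of unit vectors. By a union bound, we can fix phases for which Lemma 2 holds and (4) holds for all pairs $(u,v)=(w,z^{n-1}\bar w)$ with $w\in\mathcal W$. Define the Toeplitz form

$$A(w)=\int|w|^2\Big(1-\frac y2+2\operatorname{Re}(z^{n-1}\bar G)\Big).$$

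**[The listed beams]:** For these pairs, $uv=z^{n-1}|w|^2$ and $|u|=|v|=|w|$. So (4) gives $A(w)\le1+O(e^{-\theta/2})$ on $\mathcal W$.

**[Positivity]:** Let $w$ be any beam. Choose an integer $d\in[n/3,2n/3]$ such that $w$ has squared norm $O(K_J/n)=O(1/R)$ on the band $[d-4K_J,d+4K_J)$. Write $w=u+z^{n-1}\bar v$ with $u\in\mathcal P_d$ and $v\in\mathcal P_{n-d}$. The function $y$ couples the two parts only through this band. Moreover,

$$z^{n-1}|w|^2-uv=z^{n-1}(|u|^2+|v|^2)+z^{2n-2}\overline{uv}$$

has frequencies at least $n/3$. Jackson's inequality gives

$$A(w)=\int\Big(1-\frac y2\Big)(|u|^2+|v|^2)+2\operatorname{Re}\int\bar Guv+O(1/R).\tag{7}$$

Since $|G|=e^{-\theta y}\le1-y/2$, it follows that $A(w)\ge-O(1/R)$.

**[The hidden beam]:** Let $u$ be the Taylor series of $\exp(-\theta h_J/2)$, truncated to frequencies below $n/4$. The derivative bound and Parseval's identity show that the truncation error is $O(1/R)$ in $L^2$. Take $w=u+z^{n-1}\bar u$. It has norm at most $\sqrt2$ and vanishes on the band around $d=\lfloor n/2\rfloor$, so (7) applies. We obtain $\|w\|^2=2\int|G|+O(1/R)$ and

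$$2\|w\|^2-A(w)=2\int e^{-\theta y}\Big(\frac y2+1-e^{-\theta y}\Big)+O(1/R)\le4\theta\int ye^{-\theta y}+O(1/R).$$

Since $ye^{-\theta y}\le2y(1-y)+e^{-\theta/2}$, Lemma 2 bounds this by $O(\theta e^{-\theta/2})$. Also,

$$\int|G|\ge\int(1-y)(1-\theta y)\ge\frac12-\theta e^{-\theta}.$$

Hence $A(w)/\|w\|^2\ge2-O(\theta e^{-\theta/2})$.

Finally, add $O(1/R)\|w\|^2$ to $A$ to make it positive semidefinite, and apply Carathéodory's theorem. All errors are below $e^{-\theta/4}$ for large $\theta$. ∎

When the spacing is below half a wavelength, as in [1], only part of the circle is visible. We now move the atoms into that part.

**Theorem 3.** *Under the assumptions of Theorem 1, let $\mathcal W\subset\mathcal P_n$ satisfy $\ln|\mathcal W|\le n^{c/\ell^3}$. There is a positive measure $\mu$ with at most $4n$ atoms, all in the visible arc, such that $P_\mu(w)\le\|w\|^2$ on $\mathcal W$ and $\lambda(\mu)\ge2-\varepsilon$.*

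*Proof.* Put $k=\lfloor n^{1/3}\rfloor$, and write $n=qk+r$ with $k\le r<2k$. Then $r\le q$. Every $w\in\mathcal P_n$ decomposes as

$$w(z)=\sum_{a<q}z^aw_a(z^q),\qquad w_a\in\mathcal P_{k+1},\qquad\|w\|^2=\sum_a\|w_a\|^2.$$

Set $\theta=8\ell$ and $R=\lfloor k^{1/(3J+1)}\rfloor$. Then $\ln R=\Omega(\ln n/\ell^3)=\Omega(C^{3/4}(\ln n)^{1/4})$. For large $C$ and small $c$, we therefore have $R\ge e^{2\theta}$ and $n|\mathcal W|\le e^{\sqrt R}$. Apply Lemma 4, with $k+1$ antennas, to all components $w_a$ of members of $\mathcal W$. Let $\nu$ be the resulting measure, and let $x\in\mathcal P_{k+1}$ be an optimal beam for it.

Spread each atom of $\nu$ equally over its $q$-th roots. This gives a measure $\mu_0$ with at most $2q(k+1)\le4n$ atoms. Orthogonality of the characters $z^a$ over these roots yields

$$P_{\mu_0}(w)=\sum_aP_\nu(w_a).$$

This is at most $(1+\varepsilon^2)\|w\|^2$ on $\mathcal W$.

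The polynomial $w^*(z)=s_{r,0}(z)\,x(z^q)$ is a beam in $\mathcal P_n$, and $P_{\mu_0}(w^*)=P_\nu(x)\ge2-\varepsilon^2$. Outside the visible arc, (1) gives $|s_{r,0}|^2\le\pi^2/(r\kappa^2)\le\varepsilon^2$. Deleting the atoms there lowers the value of $w^*$ by at most $\varepsilon^2P_\nu(x)$ and raises no value. Divide the remaining measure by $1+\varepsilon^2$. ∎

Since $1/(2-\varepsilon)<1/2+\varepsilon$, Theorem 3 and Lemma 1(b) prove Theorem 1(i).

## V. A Matching Codebook

### A. Codebook Design

Let $\delta>0$ be below a small absolute constant, and let $n\ge\delta^{-4}$. In this section put

$$\theta=\ln\frac1\delta,\quad H=\lfloor c_1\theta^2\rfloor,\quad J=H\lfloor\theta/10\rfloor,\quad R=n^{1/J},\quad D=\lceil4R/\delta^4\rceil.$$

Here $c_1$ is a small absolute constant, fixed in the proof of Theorem 4. The constants in the estimates leading to that choice do not depend on it.

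For $x,y\in\mathcal P_K$ with $K\le n/2$, write $[x,y]=x+z^{n-1}\bar y$. This vector uses only the first $K$ and last $K$ antennas. Let $\mathcal S$ consist of

- all steering beams $s_{n,\alpha}$, and
- all beams $[x,y]$ such that, for some $K\le n/2$, each of $x,y$ is a linear combination of at most $D$ DFT beams of $\mathcal P_K$.

The codebook will be a net of $\mathcal S$.

**Theorem 4.** *With these parameters, every positive measure $\mu$ satisfies $\lambda(\mu)\le(2-\delta^8)\sup_{x\in\mathcal S}P_\mu(x)$.*

### B. Property Analysis of a Counterexample

Suppose that Theorem 4 fails. Write $P=P_\mu$ and $\lambda=\lambda(\mu)$, and normalize $\sup_{\mathcal S}P=1$. By (2), $2-\delta^8<\lambda\le2$. Let $w$ be a unit top eigenvector. Then

$$P(x)\ge\lambda|\langle x,w\rangle|^2\qquad\text{for all }x\in\mathcal P_n.\tag{8}$$

Define

$$b(e^{i\alpha})=1-P(s_{n,\alpha}),\qquad B(x)=\int b|x|^2,\qquad\Lambda(F)=\int z^{1-n}F\,d\mu.$$

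The function $b$ is a trigonometric polynomial with $0\le b\le1$. We have

$$P([x,y])=P(x)+P(y)+2\operatorname{Re}\Lambda(xy),\qquad|\Lambda(xy)|\le\sqrt{P(x)P(y)}.\tag{9}$$

Put $k=\lceil\delta^4n\rceil$. We first show that $w$ is concentrated at the two ends of the array, and that its two ends nearly vanish where $b$ is large.

**Lemma 5.** *Every $x\in\mathcal P_k$ satisfies*

$$P(x)=\|x\|^2-B(x)+O(\delta^4)\|x\|^2.\tag{10}$$

*Let $[u,v]$ consist of the first $k$ and last $k$ coefficients of $w$. Then $\|u\|^2+\|v\|^2\ge1-\delta^2$ and $B(u)+B(v)=O(\delta^2)$.*

*Proof.* Integrating (2) against $\mu$ gives

$$2\big(\|x\|^2-B(x)\big)=P(x)+\frac1n\sum_tP(\sigma_tx).$$

For $x\in\mathcal P_k$, we have $\sigma_tx=\pm x$ for all but $k$ values of $t$. This proves (10).

Now take $x=w$, and let $m_t$ be the squared norm of its first $t$ coefficients. Using (8) and $B(w)\ge0$, we get $\frac1n\sum_t(1-2m_t)^2<\delta^8$. So fewer than $\delta^4n$ values of $t$ have $|1-2m_t|>\delta^2$. Thus $m_t$ is within $\delta^2/2$ of $1/2$ for some $t<k$ and for some $t\ge n-k$. The middle coefficients therefore have squared norm at most $\delta^2$.

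Finally, (8)–(10) give

$$\lambda(1-\delta^2)^2\le P([u,v])\le2P(u)+2P(v)\le2\big(1-B(u)-B(v)\big)+O(\delta^4).$$

This proves the last claim. ∎

The family $\mathcal S$ controls the coupling $\Lambda$ on any single range of scales.

**Lemma 6.** *Let $1\le a\le a'\le k$ be integers with $a'/a\le2R/\delta^2$. Let $x$ have frequencies in $[a,a')$, let $y\in\mathcal P_{a'}$, and assume $\|x\|,\|y\|\le1$. Then*

$$|\Lambda(xy)|\le\sqrt{B(x)B(y)}+O(\sqrt\delta).$$

*Proof.* Put $K=2a'$ and $\chi_\alpha=s_{a,\alpha}$. Then $\bar\chi_\alpha[x,y]=[\bar\chi_\alpha x,\chi_\alpha y]$, and both entries lie in $\mathcal P_K$. Let $x_\alpha,y_\alpha\in\mathcal P_K$ agree with these entries at the $K$-th roots of unity within angular distance $1/(\delta^2a)$ of $e^{i\alpha}$, and vanish at the other roots. At most $2a'/(\delta^2a)\le D$ roots are kept. So $[x_\alpha,y_\alpha]$ is a multiple of a member of $\mathcal S$.

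Let $\alpha$ be uniform. By (1), at each root the discarded part of $|\chi_\alpha|^2$ has mean at most $\pi\delta^2$. Parseval's identity on the roots gives

$$\mathbb E\|[x_\alpha,y_\alpha]\|^2\le\|[x,y]\|^2,\qquad\mathbb E\|\bar\chi_\alpha[x,y]-[x_\alpha,y_\alpha]\|^2\le\pi\delta^2\|[x,y]\|^2.$$

Also $P([x,y])=\mathbb EP(\bar\chi_\alpha[x,y])$. Minkowski's inequality and $\lambda\le2$ now give $P([x,y])\le(1+O(\delta))\|[x,y]\|^2$. By (9) and (10),

$$2\operatorname{Re}\Lambda(xy)\le B(x)+B(y)+O(\delta)(\|x\|^2+\|y\|^2).$$

This inequality did not use the norm bounds, so it holds with any complex multiple of $x$ in place of $x$. Optimizing the multiple gives $|\Lambda(xy)|^2\le(B(x)+O(\delta))(B(y)+O(\delta))$. ∎

To separate the scales, put $r_0=0$ and $r_j=\exp(-R^{-j})$ for $1\le j\le J$. Define

$$u_j(z)=u(r_j^2z),\qquad v_j(z)=v(r_j^2z),\qquad E_j=1-\|u(r_j\cdot)\|^2-\|v(r_j\cdot)\|^2.$$

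Thus $E_j\ge0$ measures the energy of $w$ beyond scale $j$. The next lemma shows that smoothing keeps $B$ smaller than this energy by a factor of order $\theta$.

**Lemma 7.** *For each $j$,*

$$\max_{j\le i\le J}B(u_i)+\sum_{i=j}^{J-1}B(u_{i+1}-u_i)=O\Big(\frac{E_j+\delta}\theta\Big),$$

*and the same holds for $v$.*

*Proof.* Let $h$ be a polynomial with $\operatorname{Re}h=b$ on the circle. On the closed disk define

$$X=\theta\operatorname{Re}h\ge0,\qquad g=e^{-\theta h/4},\qquad f=u/g,\qquad F=u/g^2.$$

Then $|g|^2=e^{-X/2}$ and $|u|\le|f|\le|F|$. Since $e^{\theta b}\le1+e^\theta b$, Lemma 5 gives $\|F\|^2\le\|u\|^2+O(\delta)$. Hence

$$\mathcal E:=\|F\|^2-\|u(r_j\cdot)\|^2\le E_j+O(\delta).$$

Run planar Brownian motion from $0$. Let $Z_i$ be its first point of modulus $r_i$, and let $Z$ be its first point of modulus $1$. Harmonic functions evaluated along these points are martingales. The Poisson formula, checked on monomials, gives $\mathbb E[u(Z_i)\mid Z]=u_i(Z)$.

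Write $\Delta_iu=u(Z_{i+1})-u(Z_i)$, and similarly for other functions. Conditional Jensen and the martingale property of $X$ yield

$$\theta B(u_i)\le\mathbb E\big[X(Z_i)|u(Z_i)|^2\big],\qquad\theta B(u_{i+1}-u_i)\le\mathbb E\big[X(Z_{i+1})|\Delta_iu|^2\big].\tag{11}$$

Since $X|u|^2\le|F|^2-|u|^2$, the first expectation is at most $\mathcal E$ for $i\ge j$.

For the second, orthogonality of martingale increments gives $\sum_{i\ge j}\mathbb E|\Delta_iF|^2\le\mathcal E$ and $\sum_{i\ge j}\mathbb E|\Delta_if|^2\le\mathcal E$. We also have

$$\Delta_if=g(Z_{i+1})\Delta_iF+F(Z_i)\Delta_ig,\qquad\Delta_iu=g(Z_{i+1})\Delta_if+g(Z_i)F(Z_i)\Delta_ig.\tag{12}$$

The first identity implies $\sum_{i\ge j}\mathbb E|F(Z_i)\Delta_ig|^2\le4\mathcal E$.

Let $\mathbb E_i$ denote expectation given $Z_i$, and put $Y=g(Z_{i+1})/g(Z_i)$. Then $\mathbb E_iY=1$, and $\Delta_iX=-4\ln|Y|$ has conditional mean zero. So the nonnegative variable $\psi=|Y|^2-1-2\ln|Y|$ satisfies $\mathbb E_i\psi=\mathbb E_i|Y-1|^2$. Separating the cases $|Y|\ge1/e$ and $|Y|<1/e$ shows that

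$$\Delta_iX\cdot|Y-1|^2\le4|Y-1|^2+8\psi.$$

Therefore

$$\mathbb E_i\big[X(Z_{i+1})|\Delta_ig|^2\big]\le(X(Z_i)+12)\,\mathbb E_i|\Delta_ig|^2.$$

Since $X|g|^2\le1$ and $|g|\le1$, the second identity in (12) now gives

$$\mathbb E\big[X(Z_{i+1})|\Delta_iu|^2\big]\le2\,\mathbb E|\Delta_if|^2+26\,\mathbb E|F(Z_i)\Delta_ig|^2.$$

The sum over $i\ge j$ is at most $106\mathcal E$. Together with (11), this proves the lemma. ∎

### C. Performance Guarantee

*Proof of Theorem 4.* We show that $E_j$ cannot decay fast enough.

The vector $[u_j,v_j]$ has inner product $1-E_j$ with $w$, and squared norm at most $1-E_j$. By (10), $P(u_j)+P(v_j)\le1-E_j+O(\delta)$. Put $\Lambda_j=2\operatorname{Re}\Lambda(u_jv_j)$. Then (8) and (9) give

$$1-3E_j-O(\delta)\le\Lambda_j\le1-E_j+O(\delta).\tag{13}$$

Next, write

$$u_{i+1}v_{i+1}-u_iv_i=(u_{i+1}-u_i)v_{i+1}+(v_{i+1}-v_i)u_i.$$

Put $a=\lceil\delta R^i\rceil$ and $a'=\min(k,\lceil R^{i+1}/\delta\rceil)$. At frequency $q$, each difference multiplies the original coefficient by $r_{i+1}^{2q}-r_i^{2q}$. This multiplier is zero at $q=0$ and at most $2\delta$ for $q<a$. For $q\ge R^{i+1}/\delta$, both powers are at most $\delta$.

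So, at a cost of $O(\delta)$ in norm, we may restrict the differences to $[a,a')$ and the other factors to $[0,a')$. If $a>a'$, the restricted differences are zero. Otherwise Lemma 6 applies. The truncations change $\Lambda$ and $\sqrt B$ by $O(\delta)$, so

$$\Lambda_{i+1}-\Lambda_i\le2\sqrt{B(u_{i+1}-u_i)B(v_{i+1})}+2\sqrt{B(v_{i+1}-v_i)B(u_i)}+O(\sqrt\delta).$$

Sum over $j\le i<j+H$, where $j+H\le J$. Cauchy–Schwarz, Lemma 7 and (13) give

$$E_j-3E_{j+H}\le O\Big(\frac{\sqrt H}\theta\Big)(E_j+\delta)+O(H\sqrt\delta).$$

Choose $c_1$ so that the coefficient of $E_j+\delta$ is at most $1/2$. For small $\delta$ this gives $E_{j+H}\ge E_j/6-\delta^{1/3}$.

The vector $[u_0,v_0]$ is a multiple of a member of $\mathcal S$, with $K=1$. Hence $\lambda(1-E_0)^2\le1-E_0$, so $E_0\ge1/3$. Iterating $\lfloor\theta/10\rfloor$ times yields

$$E_J\ge\tfrac13\,6^{-\theta/10}-2\delta^{1/3}\ge\tfrac13\delta^{1/5}-2\delta^{1/3}.$$

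On the other hand, $r_J=e^{-1/n}$, so Lemma 5 gives $E_J\le\delta^2+2k/n=O(\delta^2)$. This is a contradiction for small $\delta$. ∎

*Proof of Theorem 1(ii).* Choose $\delta^8=12\varepsilon$. By Theorem 4, $\sup_{\mathcal S}P_\mu\ge(1/2+3\varepsilon)\lambda(\mu)$ for every $\mu$. Let $\mathcal M\subset\mathcal S$ be an $\varepsilon$-net. Moving a beam by $\varepsilon$ changes its value by at most $2\varepsilon\lambda(\mu)$, so Lemma 1(a) gives the guarantee.

The steering beams need $O(n/\varepsilon)$ net points. The rest of $\mathcal S$ is a union of at most $n^{2D+1}$ unit spheres of complex dimension at most $2D$. Each needs at most $(3/\varepsilon)^{4D}$ points. Hence

$$\ln|\mathcal M|=O\big(n^{1/J}\delta^{-4}\ln n\big).$$

Here $J=\Theta(\ell^3)$. Since $\ln n\ge\ell^4$, both $\delta^{-4}$ and $\ln n$ are $n^{O(1/\ell^3)}$. ∎

### D. Discussion on Slots, Learning and Feedback

**[Time slots]:** In the hard instances, the comparison schedule uses a single beam and the delivered energy is arbitrarily small. So the lower bound also holds for the slotted problem of [1]. The positive results use continuous time sharing.

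**[Learning]:** A bandit algorithm restricted to $\mathcal M$ earns at most $\mathrm{OPT}(\mathcal M)$ per round. If $\mathcal M$ is as small as in Theorem 1(i), its $(1/2+\varepsilon)$-regret against arbitrary beams therefore grows linearly in the number of rounds on some instance.

**[Feedback]:** Suppose that a deterministic charger at one location chooses its whole schedule from a $\beta$-bit description of the deployment. Diagonalizing $\sum t_jw_jw_j^*$ replaces each schedule by an equivalent one with at most $n$ beams. The charger thus uses a codebook of size at most $n2^\beta$. With $\beta=n^{o(1)}$, it cannot guarantee more than $1/2+o(1)$.

## VI. Conclusion

For a large ULA, beam steering guarantees half of the unrestricted charging utility. In the worst case, no codebook of size $\exp(n^{o(1)})$ does asymptotically better. For small $\varepsilon$, an improvement to $1/2+\varepsilon$ takes $\exp(n^{\Theta(1/\ln^3(1/\varepsilon))})$ code words. The constants in Theorem 1 are large, so it gives no numerical bound for small arrays such as the eight-antenna array of [1]. Theorem 2 holds for every $n$.
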